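\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{case}{Case}
\def\R{\mathbb R}\def\E{\mathbb E}
\def\cA{\mathcal A}\def\cU{\mathcal U}\def\cN{\mathcal N}
\def\cH{\mathcal H}\def\cY{\mathcal Y}
\def\dai{d_{\rm ai}}\def\val{\mathrm{val}}\def\tr{\mathrm{tr}}

\title{\textbf{On the Price of Leaving the Affine-Invariant Geometry:}\\
\textbf{Geodesic Convexity under Non-negative and Zero Curvature}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study whether problems that are geodesic convex under the Affine-Invariant (AI) geometry of positive definite matrices can be moved to a geometry without negative curvature and remain convex. We consider $n\times n$ matrices with condition number below $\kappa$, and we allow the new space to have a larger dimension. For non-negative curvature this is possible for all $1$-Lipschitz costs at once. A single change of variables, obtained by analytic continuation from the unitary group, makes them geodesic convex up to error $\varepsilon$ in dimension $O(n^2\sqrt\kappa\log(n\kappa/\varepsilon))$. Dimension $\Omega(n^2\log\kappa)$ is necessary. For zero curvature the price is exponential. Any Euclidean model that has one convex loss per datum and reproduces, even coarsely, the optimal values of the Karcher mean problem or of Tyler's problem needs $\kappa^{\Omega(n)}$ variables once $\kappa\ge n^5$. For Tyler's problem we determine the required dimension as $\exp(\widetilde\Theta(\min\{n,\sqrt\kappa\}))$.
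\end{abstract}

\section{Introduction}

Several basic problems on symmetric positive definite (SPD) matrices are non-convex in the usual sense but geodesic convex under the Affine-Invariant (AI) metric. Examples include the Karcher mean \cite{Bha07}, Tyler's robust covariance estimator \cite{Tyl87,AMR05,Wie12}, and operator scaling \cite{AGL18}. The AI geometry has negative curvature. This degrades the standard convergence bounds \cite{ZS16} and provably limits first-order and interior-point methods \cite{HM21,CB22,Cri26,CNW26}.

Han, Mishra, Jawanpuria and Gao \cite{HMJG21} proposed the non-negatively curved Bures-Wasserstein (BW) geometry as an alternative. Part of their case is that familiar AI-convex costs, such as linear, log-det and monotone spectral functions, stay geodesic convex after the switch. Later works enlarge the family of metrics and select among them by Hessian conditioning \cite{HMJG21b,ZYS26,LMJM26}. However, the costs transferred in \cite{HMJG21} are already convex in the Euclidean sense. This leaves open the case in which geodesic convexity matters most. \emph{Can the non-convex problems that motivate the AI geometry be made convex without negative curvature?} The flat case asks whether their geodesic convexity is ordinary convexity in other variables.

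We allow an arbitrary new space and measure the price by its dimension (Table~\ref{tab}). Our contributions are the following.
\begin{itemize}
\item We transfer \emph{every} Lipschitz AI-convex cost to one explicit non-negatively curved space. The dimension grows by a factor $\widetilde O(\sqrt\kappa)$, with logarithmic dependence on the error (Theorem~\ref{thm:transfer}).
\item We show that a factor $\Omega(\log\kappa)$ is necessary for the Karcher mean (Theorem~\ref{thm:volume}). For large $\kappa$, neither BW nor any other non-negatively curved metric on the same cone can therefore replace the AI metric.
\item We prove an exponential lower bound for Euclidean models of the Karcher and Tyler problems (Theorem~\ref{thm:flat}), with matching upper bounds in the regimes described in Section~\ref{sec:flat}.
\end{itemize}
Together, these results give an exponential separation between convexity under non-negative curvature and Euclidean convexity.

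\begin{table}[t]
\centering\small
\caption{Dimension of convex models at constant additive error. The notations $\widetilde O,\widetilde\Omega$ hide powers of $\log(n\kappa)$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Geometry & Sufficient & Necessary\\
\midrule
Affine-Invariant & $n(n+1)/2$ & \\
Non-negatively curved & $\widetilde O(n^2\sqrt\kappa)$ (all Lipschitz costs) & $\Omega(n^2\log\kappa)$ (Karcher)\\
Euclidean & $\exp\widetilde O(\min\{n,\sqrt\kappa\})$ (Tyler) & $\exp\widetilde\Omega(\min\{n,\sqrt\kappa\})$ (Tyler, Karcher)\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds in \cite{HM21,CB22,Cri26,CNW26} concern algorithms within a fixed geometry. The closest change-of-geometry result we know is that of Mart\'inez-Rubio \cite{MR22}, who maps constant-curvature spaces to Euclidean space and obtains a relaxed form of convexity. Our notion of a model is in the spirit of extended formulations \cite{Yan91,GPT13} and of the convex calibration dimension \cite{RA16}. We are not aware of earlier bounds of either kind in Table~\ref{tab}.

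The proofs build on several known ideas. Theorem~\ref{thm:transfer} uses Cartan's duality between symmetric spaces \cite{Hel78} and the geometric mean of accretive matrices \cite{Dru15,RMF17}. Theorem~\ref{thm:volume} is a packing argument in the style of \cite{DG62}, driven by the volume growth also used in \cite{HM21,CB22}. The split into low and high degrees behind Theorem~\ref{thm:flat} is inspired by communication lower bounds \cite{She11,KR11}.

\section{Preliminaries}

\paragraph{AI geometry.} The AI distance and geodesics are
\[
\dai(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_{\rm F},\qquad X\#_tY=X(X^{-1}Y)^t .
\]
We write $\|\cdot\|$ for the spectral norm, and for $\kappa>1$ we put $\ell=\log\kappa$ and
\[
\Omega_\kappa=\{X\in\mathbb S^n_{++}:\ \kappa^{-1/2}I\prec X\prec\kappa^{1/2}I\}.
\]
This set is AI-convex because the geometric mean is monotone \cite{Bha07}.

\paragraph{Problems.} A \emph{problem} is a family of losses $f_y:\Omega_\kappa\to\R$ indexed by data $y\in\cY$. A \emph{dataset} is a finitely supported probability measure $\mu$ on $\cY$, and its value is
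\[
\val(\mu)=\inf_{X\in\Omega_\kappa}\sum_y\mu(y)f_y(X).
\]
Our two main examples are
\begin{align*}
\text{Karcher:}\quad&f_Y(X)=\tfrac1n\dai^2(X,Y),&&Y\in\Omega_\kappa,\\
\text{Tyler:}\quad&f_v(X)=\log\frac{v^\top Xv}{v^\top v}-\frac1n\log\det X,&&v\in\R^n\setminus\{0\}.
\end{align*}
In the second, $X$ is the inverse scatter matrix. Both losses are AI-convex. The first lies in $[0,\ell^2)$ and is $2\ell/\sqrt n$-Lipschitz for $\dai$. The second lies in $(-\ell,\ell)$ and is $1$-Lipschitz.

\begin{definition}[Convex model]\label{def:model}
A convex model of a problem is a space $\cN$ together with a convex function $F_y:\cN\to\R$ for each $y\in\cY$. It has \emph{accuracy} $(\alpha,\varepsilon)$, where $\alpha\ge1$ and $\varepsilon\ge0$, if every dataset satisfies
\[
\val(\mu)\le\inf_{u\in\cN}\sum_y\mu(y)F_y(u)\le\alpha\,\val(\mu)+\varepsilon .
\]
The model is \emph{Euclidean} of dimension $D\ge1$ if $\cN$ is a convex subset of $\R^D$. It is \emph{non-negatively curved} of dimension $D$ if $\cN$ is a $D$-dimensional Riemannian manifold of non-negative sectional curvature, possibly incomplete, in which any two points are joined by a minimizing geodesic. In that case convex means geodesic convex.
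\end{definition}

For Tyler's problem, whose values can be negative, we use only $\alpha=1$.

\begin{remark}[Scope]
The definition covers changes of metric, reparameterizations, overparameterizations and convex relaxations. It asks for no smoothness or computability. It keeps the form needed by stochastic, online and distributed methods, namely one space and one loss per datum. It does not cover formulations whose space depends on the dataset, such as the program for Tyler's problem with one variable per sample \cite{Bar98,HM13}. Nor does it cover surrogates that reproduce minimizers but not values.
\end{remark}

\section{Comparing negative, non-negative and zero curvature}

This section begins with an observation linking the AI geometry to the unitary group, which yields the transfer theorem. We then give lower bounds for non-negative curvature and for zero curvature. All proofs are in the supplementary material.

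\paragraph{A key observation.} Geodesics of the unitary group are given by the same formula $A(A^{-1}B)^t$ as AI geodesics. Let $\cA$ be the set of complex symmetric $n\times n$ matrices with positive definite real part. Its real elements form $\mathbb S^n_{++}$. Let $\cU$ be the set of its unitary elements, with the metric induced by the Frobenius norm. The following facts are known \cite{Hel78,Dru15,RMF17}.

\begin{lemma}\label{lem:mean}
For $t\in[0,1]$, the principal power defines a holomorphic map $(A,B)\mapsto A\#_tB$ from $\cA\times\cA$ to $\cA$. The manifold $\cU$ has dimension $n(n+1)/2$ and non-negative sectional curvature. For $A,B\in\cU$, the curve $A\#_tB$ lies in $\cU$ and is the unique minimizing geodesic from $A$ to $B$.
\end{lemma}

\begin{remark}
The map $X\mapsto-i(I+iX)(I-iX)^{-1}$ identifies $\cU$ with $\mathbb S^n_{++}$ under the metric
\[
g_X(U,V)=4\,\tr\big((I+X^2)^{-1}U(I+X^2)^{-1}V\big).
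\]
Like BW, it is thus a non-negatively curved geometry on SPD matrices.
\end{remark}

\subsection{Universal transfer to non-negative curvature}\label{sec:transfer}

Consider holomorphic maps from the unit disc to $\cA$ that are SPD on the real axis and unitary on the imaginary axis. The pointwise geometric mean of two such maps follows AI geodesics on one axis and geodesics of $\cU$ on the other. A finite number of values on the imaginary axis nearly determines the value at a given real point. This leads to our first main result.

\begin{theorem}[Universal transfer]\label{thm:transfer}
Let $\kappa>1$, $\delta\in(0,1)$ and $J=\lceil2\sqrt\kappa\log(4\sqrt{n\kappa}/\delta)\rceil$. There are an open geodesic convex set $\cN\subset\cU^J$ and a surjection $\pi:\cN\to\Omega_\kappa$ with the following property. For every $L$-Lipschitz AI-convex function $f:\Omega_\kappa\to\R$, there is a geodesic convex function $F:\cN\to\R$ such that
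\[
f\circ\pi\le F\le f\circ\pi+L\delta .
\]
The diameter of $\cN$ can be made arbitrarily small. In particular, every problem with $L$-Lipschitz AI-convex losses has a non-negatively curved model of dimension $Jn(n+1)/2$ and accuracy $(1,L\delta)$.
\end{theorem}

The pair $(\cN,\pi)$ does not depend on the cost. Besides the Karcher and Tyler losses, the theorem applies to the operator scaling cost $\log\det T(X)-\log\det X$, where $T$ is a completely positive map on $n\times n$ matrices with $T(I)\succ0$. This cost is AI-convex \cite{AGL18} and $2n$-Lipschitz.

\subsection{The dimension has to grow}\label{sec:volume}

If we keep the space and ask for exact convexity, there is no freedom, even locally.

\begin{proposition}[Rigidity]\label{prop:rigid}
If a Riemannian metric on an open subset of $\{X\in\mathbb S^n_{++}:\det X=1\}$ makes every Tyler loss geodesic convex, then it has the same Levi-Civita connection as the AI metric.
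\end{proposition}

The next result allows any space and coarse accuracy. For simplicity, all lower bounds are stated for even $n=2m$.

\begin{theorem}[Lower bound under non-negative curvature]\label{thm:volume}
There are absolute constants $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, every non-negatively curved model of the Karcher problem with accuracy $(\alpha,10^{-3}\ell^2)$ has dimension
\[
D\ge c\,\frac{n^2\log\kappa}{\log(2\alpha)}.
\]
\end{theorem}

For fixed $\alpha$, this exceeds $n(n+1)/2$ once $\kappa$ passes a threshold independent of $n$.

\subsection{Euclidean models need exponential dimension}\label{sec:flat}

Our second main result shows that the curvature of $\cU$ cannot be removed from Theorem~\ref{thm:transfer}.

\begin{theorem}[Euclidean lower bound]\label{thm:flat}
Let $n=2m$, $\kappa\ge6^4$ and $\gamma\in(0,1/2]$. Consider a Euclidean model of dimension $D$, and put
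\[
\Delta=\begin{cases}2\sqrt{2\alpha\gamma\ell^2+\varepsilon}&\text{for the Karcher problem with accuracy }(\alpha,\varepsilon),\\ 4\gamma\ell+2\varepsilon+7&\text{for Tyler's problem with accuracy }(1,\varepsilon).\end{cases}
\]
Then
\[
D>2^{-10}\gamma^2\Big(1+\frac{\gamma\sqrt\kappa\,e^{-\Delta/2}}{10^6\,m}\Big)^{\lfloor\gamma m\rfloor/2}.
\]
\end{theorem}

The proof attaches to each $m\times m$ matrix $A$ an instance and a cloud of nearly optimal solutions, each of which ignores a few random directions of $A$. In a Euclidean model, the average of this cloud is also nearly optimal. Unless $D$ is large, the average varies so slowly with $A$ that one point nearly solves two incompatible instances.

\begin{corollary}\label{cor}
\textup{(a)} For each $\alpha\ge1$ there are $c,n_0>0$ such that the following holds for even $n\ge n_0$ and $\kappa\ge n^5$. Every Euclidean model of the Karcher problem with accuracy $(\alpha,10^{-3}\ell^2)$, or of Tyler's problem with accuracy $(1,10^{-3}\ell)$, has $D\ge\kappa^{cn}$.

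\textup{(b)} For even $n$ and $\kappa\ge6^4$, every Euclidean model of either problem with accuracy $(1,1)$ has
\[
\log D\ge c\,\ell^{-4}\min\{n,\sqrt\kappa\}-C\log\ell,
\]
where $c,C>0$ are absolute constants.
\end{corollary}

\begin{proposition}[Euclidean upper bounds]\label{prop:upper}
Let $n,\kappa\ge2$ and $\varepsilon\in(0,1]$. Both problems have Euclidean models of accuracy $(1,\varepsilon)$ with $\log D=O(\sqrt\kappa\log(\kappa/\varepsilon)\log n)$. Tyler's problem also has one with $\log D=O(n\log(\kappa/\varepsilon))$.
\end{proposition}

For Tyler's problem, Corollary~\ref{cor}(a) is therefore tight up to the constant $c$. The bound on $\log D$ in Corollary~\ref{cor}(b) is tight up to logarithmic factors for Tyler's problem, and also for the Karcher problem when $\kappa\le n^2$.

\begin{case}[AI barycenter]
Take $\kappa=n^5$. The Karcher problem has a non-negatively curved model of dimension $O(n^{4.5}\log n)$ with additive error $n^{-100}$. A Euclidean model needs dimension $n^{\Omega(n)}$ to approximate the values within any fixed factor.
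\end{case}

\begin{case}[BW barycenter]
The squared BW distance is convex in $X$ in the ordinary sense \cite{BJL19}. The BW barycenter problem thus has an exact Euclidean model of dimension $n(n+1)/2$ for every $\kappa$. The two barycenter problems differ exponentially in this respect.
\end{case}

\section{Conclusion and discussion}

In this paper, we have shown that all Lipschitz AI-convex costs can be moved to non-negative curvature at a price polynomial in $n$ and $\kappa$, that some price is unavoidable, and that moving two standard problems to Euclidean space costs exponentially more. The set $\cN$ of Theorem~\ref{thm:transfer} can be arbitrarily small, so the separation persists when curvature times squared diameter tends to zero.

These results concern which problems a geometry can express. We do not control the Lipschitz constant of the transferred cost, and we do not claim a faster algorithm. Two questions remain open. One is the gap between $\log\kappa$ and $\sqrt\kappa$ in Theorems~\ref{thm:transfer} and~\ref{thm:volume}. The other is whether the BW geometry on polynomially larger matrices can take the place of $\cU^J$.

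\clearpage
\begin{center}\LARGE\textbf{Supplementary}\end{center}
\appendix

\section{Proofs for Section \ref{sec:transfer}: Universal transfer}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
The set $\cA$ is an open convex cone of invertible matrices. It is closed under inversion, since $\mathrm{Re}\,A^{-1}=A^{-1}(\mathrm{Re}\,A)(A^{-1})^*$. For $A,B\in\cA$ and $\lambda\ge0$ the matrix $\lambda A+B$ is invertible, so $A^{-1}B$ has no eigenvalue in $(-\infty,0]$. Its principal power is therefore defined and holomorphic. For $0<t<1$, the formula $z^t=\frac{\sin\pi t}{\pi}\int_0^\infty z(\lambda+z)^{-1}\lambda^{t-1}d\lambda$ gives
\[
A\#_tB=\frac{\sin\pi t}{\pi}\int_0^\infty(A^{-1}+\lambda B^{-1})^{-1}\lambda^{t-1}\,d\lambda\in\cA .
\]

The Frobenius metric on $\mathrm U(n)$ is bi-invariant, so its sectional curvature is non-negative. The symmetric unitary matrices are the fixed points of the isometry $A\mapsto A^\top$. They form a totally geodesic submanifold of dimension $n(n+1)/2$, in which $\cU$ is open. If $A,B\in\cU$, then $A^{-1}B$ is unitary and $-1$ is not an eigenvalue. Hence $A\exp(t\log(A^{-1}B))=A\#_tB$ is the unique minimizing geodesic of $\mathrm U(n)$ from $A$ to $B$. It lies in $\cA$, and so in $\cU$.
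\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
The Cayley transform $c(Z)=(I+Z)(I-Z)^{-1}$ maps the ball of complex symmetric matrices with $\|Z\|<1$ biholomorphically onto $\cA$. It maps the real matrices in the ball onto $\mathbb S^n_{++}$. It maps the purely imaginary ones onto $\cU$, because a symmetric unitary matrix is diagonalized by a real orthogonal matrix. With $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, we have
\[
\Omega_\kappa=\{c(Z):Z\text{ real symmetric},\ \|Z\|<r\},\qquad 1-r^2\ge\kappa^{-1/2}.
\]
In the real coordinate $Z$, the AI length of a tangent vector $V$ is $2\|(I-Z^2)^{-1/2}V(I-Z^2)^{-1/2}\|_{\rm F}$. Integrating along a segment gives, for real $Z,Z'$ of norm below $r$,
\begin{equation}\label{eq:cayley}
\dai(c(Z),c(Z'))\le2\sqrt{n\kappa}\,\|Z-Z'\|.
\end{equation}

\emph{Step 1: a class closed under geometric means.} Let $\cH$ be the set of holomorphic functions $Z$ from the open unit disc to the complex symmetric matrices such that $\sup_\zeta\|Z(\zeta)\|<1$, $Z$ is real on the real axis, and $Z$ is purely imaginary on the imaginary axis. The last two conditions say that $Z$ is odd with real Taylor coefficients. By the Schwarz lemma, $\|Z(\zeta)\|<|\zeta|$ for $\zeta\neq0$. Fix any $0<\tau_1<\dots<\tau_J\le1/2$ and define
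\[
R(Z)=c(Z(r))\in\Omega_\kappa,\qquad S(Z)=\big(c(Z(i\tau_j))\big)_{j=1}^J\in\cU^J .
\]
For $Z,Z'\in\cH$ and $t\in[0,1]$ put
\[
Z_t(\zeta)=c^{-1}\big(c(Z(\zeta))\,\#_t\,c(Z'(\zeta))\big).
\]
By Lemma~\ref{lem:mean}, $Z_t$ is holomorphic, real on the real axis and imaginary on the imaginary axis. The values of $Z$ and $Z'$ lie in a compact subset of the ball, so by continuity the same holds for $Z_t$. Thus $Z_t\in\cH$. By construction, $R(Z_t)$ is the AI geodesic from $R(Z)$ to $R(Z')$, and $S(Z_t)$ is the unique minimizing geodesic of $\cU^J$ from $S(Z)$ to $S(Z')$.

It follows that $\cN=S(\cH)$ is geodesic convex. It is also open. Indeed, by Lagrange interpolation, any small imaginary change of the values $Z(i\tau_j)$ is achieved by adding a small odd polynomial with real symmetric coefficients, and the sum stays in $\cH$. Since $\|Z(i\tau_j)\|<\tau_J$, the diameter of $\cN$ tends to zero with $\tau_J$.

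\emph{Step 2: $S$ nearly determines $R$.} Suppose $S(Z)=S(Z')$. Then $Z-Z'$ has norm at most $2$ and vanishes at all the points $\pm i\tau_j$. Dividing by the Blaschke product with these zeros and applying the maximum principle gives
\[
\|Z(r)-Z'(r)\|\le2\prod_{j=1}^J\frac{r^2+\tau_j^2}{1+r^2\tau_j^2}
=2\prod_{j=1}^J\Big(1-\frac{(1-r^2)(1-\tau_j^2)}{1+r^2\tau_j^2}\Big)\le2e^{-J/(2\sqrt\kappa)} .
\]
By \eqref{eq:cayley} and the choice of $J$, we get $\dai(R(Z),R(Z'))\le\delta$.

\emph{Step 3: the map and the cost.} For $X\in\Omega_\kappa$, the function $Z_X(\zeta)=(\zeta/r)\,c^{-1}(X)$ belongs to $\cH$ and satisfies $R(Z_X)=X$. The points $S(Z_X)$ are distinct for distinct $X$. For each $u\in\cN$ choose $Z\in S^{-1}(u)$, taking $Z=Z_X$ when $u=S(Z_X)$, and set $\pi(u)=R(Z)$. Then $\pi$ is onto. Given $f$, define
\[
F(u)=L\delta+\inf\{f(R(Z)):Z\in\cH,\ S(Z)=u\}.
\]
Step 2 gives $f\circ\pi\le F\le f\circ\pi+L\delta$. Let $u_t$ be the minimizing geodesic from $u$ to $u'$, and let $S(Z)=u$ and $S(Z')=u'$. By Step 1 and the convexity of $f$,
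\[
F(u_t)\le L\delta+f(R(Z_t))\le L\delta+(1-t)f(R(Z))+tf(R(Z')).
\]
Taking the infimum over $Z$ and $Z'$ shows that $F$ is geodesic convex. The statement about models follows because $\pi$ is onto and $\cU^J$ has non-negative sectional curvature.
\end{proof}

\section{Proofs for Section \ref{sec:volume}: Growth of the dimension}

\subsection{Preliminaries}

The next two lemmas are used in both lower bounds. The first shows that a model which only matches values must contain a representative of every candidate solution.

\begin{lemma}\label{lem:rep}
Consider a model of either kind with accuracy $(\alpha,\varepsilon)$. For every finite $\cY_0\subset\cY$, every $X\in\Omega_\kappa$ and every $\eta>0$, there is $u(X)\in\cN$ such that
\[
F_y(u(X))<\alpha f_y(X)+\varepsilon+\eta\qquad\text{for all }y\in\cY_0 .
\]
\end{lemma}
\begin{proof}
Let $Q$ be the set of $z\in\R^{\cY_0}$ for which some $u\in\cN$ has $F_y(u)<z_y$ for all $y\in\cY_0$. It is open, upward closed and convex. If the point $(\alpha f_y(X)+\varepsilon+\eta)_y$ is not in $Q$, a separating hyperplane gives a probability vector $\mu$ with
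\[
\inf_u\sum_y\mu(y)F_y(u)\ge\alpha\sum_y\mu(y)f_y(X)+\varepsilon+\eta\ge\alpha\,\val(\mu)+\varepsilon+\eta .
\]
This contradicts the accuracy of the model.
\end{proof}

Let $n=2m$ and $\Lambda=\kappa/6^4\ge1$. For $A\in\R^{m\times m}$ and an orthogonal projection $P$ on $\R^m$, let $X_{A,P}$ be the matrix of the quadratic form
\[
(x,z)\in\R^m\times\R^m\ \longmapsto\ \Lambda^{-1/2}\big(|x|^2+|(I-P)z|^2+\Lambda|P(z-Ax)|^2\big).
\]
It depends only on $(P,PA)$. Put $Y_A=X_{A,I}$.

\begin{lemma}\label{lem:test}
Let $P$ have rank $m-q$.
\begin{enumerate}
\item[\textup{(a)}] If $\|PA\|\le5$, then $X_{A,P}\in\Omega_\kappa$ and $\det X_{A,P}=\Lambda^{-q}$.
\item[\textup{(b)}] If $\|A\|\le5$, then $\frac1n\dai^2(X_{A,P},Y_A)\le\frac qm\ell^2$.
\item[\textup{(c)}] If $\|A\|,\|A'\|\le5$ and $\sigma_i$ are the singular values of $A-A'$, then the uniform dataset on $\{Y_A,Y_{A'}\}$ has Karcher value at least $\frac1{4m}\sum_{i=1}^m\log^2(1+\Lambda\sigma_i^2)$.
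\end{enumerate}
\end{lemma}
\begin{proof}
(a) The shear $(x,z)\mapsto(x,z-PAx)$ has determinant one, and both it and its inverse have norm below $6$. In the sheared coordinates, the form has eigenvalue $\Lambda^{-1/2}$ with multiplicity $m+q$ and $\Lambda^{1/2}$ with multiplicity $m-q$. Finally, $36\Lambda^{1/2}=\kappa^{1/2}$.

(b) The difference of the two forms is $\Lambda^{-1/2}(|(I-P)z|^2-\Lambda|(I-P)(z-Ax)|^2)$, which has rank at most $2q$. So at most $2q$ eigenvalues of $Y_A^{-1}X_{A,P}$ differ from $1$, and by (a) they lie in $(1/\kappa,\kappa)$.

(c) Put $w=\sqrt\Lambda(z-Ax)$. Up to a common factor, the two forms are $|x|^2+|w|^2$ and $|x|^2+|w+\sqrt\Lambda(A-A')x|^2$. In singular vector coordinates, the second splits into $2\times2$ blocks with determinant $1$ and largest eigenvalue at least $1+\Lambda\sigma_i^2$. By congruence invariance, $\dai^2(Y_A,Y_{A'})\ge2\sum_i\log^2(1+\Lambda\sigma_i^2)$. By the triangle inequality, the value is at least $\dai^2(Y_A,Y_{A'})/(4n)$.
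\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
The slice $\det X=1$ is totally geodesic for the AI metric. The two connections differ by a symmetric tensor $\Gamma$. Congruences of determinant one permute the Tyler losses up to additive constants, so it suffices to show that $\Gamma$ vanishes at $X=I$.

Fix a tangent vector $V$ and put $B=\Gamma(V,V)$, a symmetric matrix of trace zero. For a unit vector $v$, the Hessian of $f_v$ in the new metric satisfies
\[
0\le\mathrm{Hess}f_v(V,V)=\big[v^\top V^2v-(v^\top Vv)^2\big]-v^\top Bv .
\]
Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $V$. The bracket vanishes at each $e_i$, so $e_i^\top Be_i\le0$, and equality holds because $\tr B=0$. Thus $e_i$ minimizes both the bracket and the whole expression on the sphere. It is therefore a critical point of $v^\top Bv$ with value zero, which means $Be_i=0$. Hence $B=0$, and $\Gamma=0$ by polarization.
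\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:volume}]
Take $\kappa_0$ large enough that $\Lambda\ge\sqrt\kappa$.

\emph{Step 1: many separated data.} Let $\delta=\Lambda^{-1/4}$, $r=\lfloor m/4\rfloor$ and
\[
\mathcal B=\{B\in\R^{m\times m}:\|B\|\le2,\ \sigma_{r+1}(B)\le\delta\}.
\]
Each $B\in\mathcal B$ is within $\delta$ of a matrix $2UV^\top$, with $U,V$ in the spectral unit ball of $\R^{m\times r}$. That ball has a $\delta/4$-net of size at most $(12/\delta)^{mr}$. So $\mathcal B$ is covered by at most $(12/\delta)^{m^2/2}$ spectral balls of radius $2\delta$, and its volume is at most $(48\delta)^{m^2/2}$ times that of the unit ball.

Choose a maximal family $A_1,\dots,A_M$ in the unit ball whose pairwise differences lie outside $\mathcal B$. The translates $A_i+\mathcal B$ cover the unit ball. Hence $M\ge(48\delta)^{-m^2/2}$, and $\log M\ge c'n^2\ell$ for an absolute $c'>0$ when $\kappa_0$ is large.

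Write $F_i$ for the model function of $Y_{A_i}$. For $i\ne j$, at least $m/4$ singular values of $A_i-A_j$ exceed $\delta$. Lemma~\ref{lem:test}(c) then gives, everywhere on $\cN$,
\begin{equation}\label{eq:sep}
F_i+F_j\ge2\cdot\tfrac1{16}\log^2\sqrt\Lambda\ge\ell^2/128 .
\end{equation}

\emph{Step 2: disjoint sets in the model.} Lemma~\ref{lem:rep} gives points $u_i$ with $F_i(u_i)<0.002\,\ell^2$ and $F_j(u_i)<2\alpha\ell^2$ for all $j$. Fix $R>4\max_i\mathrm{dist}(u_1,u_i)$ and put
\[
W=\{u:\mathrm{dist}(u_1,u)<R,\ \max_jF_j(u)<2\alpha\ell^2\},\qquad W_i=\{u\in W:F_i(u)<0.003\,\ell^2\}.
\]
Geodesic convex functions are continuous \cite{Udr94}, so these sets are open and nonempty. The sets $W_i$ are disjoint by \eqref{eq:sep}. Let $t=1/(2000\alpha)$. By convexity and the triangle inequality, the point at time $t$ on any minimizing geodesic from $u_i$ to a point of $W$ lies in $W_i$.

\emph{Step 3: volume comparison.} Let $E$ be the set of tangent vectors $v$ at $u_i$ whose geodesic is defined and minimizing on $[0,1]$ and ends in $W$. Then $\mathrm{Exp}_{u_i}$ maps $E$ onto $W$. It is injective on $tE$, since a geodesic that minimizes beyond a point is the only minimizing geodesic to that point. Bishop's comparison theorem \cite{Pet16} states that, under non-negative Ricci curvature, the Jacobian $\mathcal J$ of the exponential map is non-increasing along a minimizing geodesic. Thus $\mathrm{vol}(W)<\infty$ and
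\[
\mathrm{vol}(W_i)\ge t^D\int_E\mathcal J(tv)\,dv\ge t^D\int_E\mathcal J(v)\,dv\ge t^D\,\mathrm{vol}(W).
\]
Summing over $i$ gives $Mt^D\le1$, that is, $D\ge\log M/\log(2000\alpha)$.
\end{proof}

\section{Proofs for Section \ref{sec:flat}: Euclidean models}

\subsection{Preliminaries}

Let $1\le q<m$. In this subsection $P$ is a uniformly random orthogonal projection of rank $m-q$ on $\R^m$, and $G$ is an independent $m\times m$ matrix with i.i.d.\ $N(0,1/m)$ entries. For a bounded Borel function $s$ with values in a Euclidean space, write
\[
\bar s(A)=\E_P\,s(P,PA).
\]

\begin{lemma}[Averages have low degree]\label{lem:smooth}
For every even $k\ge2$ there is a polynomial map $p$ of degree at most $k$ such that
\[
\E|\bar s(G)-p(G)|^2\le(1+k/m)^{-q/2}\,\E|s(P,PG)|^2 .
\]
\end{lemma}
\begin{proof}
We first bound the symmetric operator $M_j=\E P^{\otimes j}$. Let $P_1,\dots,P_N$ be independent copies of $P$. Using $\|B\|\le\sqrt m\max_i|Be_i|$ and rotation invariance,
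\[
\|M_j\|^N=\|\E(P_1\cdots P_N)^{\otimes j}\|\le\E\|P_1\cdots P_N\|^j
\le m^{j/2}\sum_{i=1}^m\E|P_1\cdots P_Ne_i|^j=m^{j/2+1}\big(\E|Pe_1|^j\big)^N .
\]
Taking $N$th roots and letting $N\to\infty$ gives $\|M_j\|\le\E|Pe_1|^j$. The variable $|Pe_1|^2$ has the law $\mathrm{Beta}(\frac{m-q}2,\frac q2)$. So for $j\ge k$,
\[
\|M_j\|\le\E|Pe_1|^k=\prod_{i=0}^{k/2-1}\Big(1-\frac q{m+2i}\Big)\le(1+k/m)^{-q/2}=:\beta .
\]

It suffices to prove the lemma for each coordinate, so let $s$ be scalar. Let $p$ be the projection of $\bar s$ in $L^2(G)$ onto polynomials of degree at most $k$, and let $h=\bar s-p$. For fixed $P$, let $T_P$ denote conditional expectation given $PG$. It is an orthogonal projection of $L^2(G)$. It preserves each Hermite degree $j$, where it acts on symmetric tensors as $(P\otimes I)^{\otimes j}$ \cite[Chapter 4]{Jan97}. Since $h$ has only degrees above $k$, we have $\E_P\langle h,T_Ph\rangle\le\beta\|h\|_2^2$. Therefore
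\[
\|h\|_2^2=\langle\bar s,h\rangle=\E_P\langle s(P,P\,\cdot),T_Ph\rangle\le\big(\E\,s(P,PG)^2\big)^{1/2}\sqrt\beta\,\|h\|_2 .\qedhere
\]
\end{proof}

\begin{lemma}[Collision]\label{lem:collide}
Let $s$ take finitely many values in $\R^D$, and let $C$ be their convex hull. Suppose that $k>0$, $\gamma\in(0,1]$ and
\[
1\le D\le2^{-10}\gamma^2(1+k/m)^{q/2}.
\]
Then there are $A,A'\in\R^{m\times m}$ and $w,w'\in C$ with
\[
\|A\|,\|A'\|\le5,\qquad|\det(A-A')|^{1/m}\ge\frac\gamma{4000k},\qquad\bar s(A)+\gamma w=\bar s(A')+\gamma w' .
\]
\end{lemma}
\begin{proof}
The hypothesis forces $k\ge1$, so there is an even integer $k'\in[k,2k]$. After a translation, assume $0\in C$, and work in the span of $C$. Let $\|\cdot\|_C$ be the norm with unit ball $C-C$. By John's theorem there is a Euclidean norm with $\|z\|_C\le|z|\le\sqrt D\|z\|_C$. We have $\|s\|_C\le1$ and $\|\bar s\|_C\le1$. Lemma~\ref{lem:smooth} gives $\bar s=p+h$, where $p$ has degree at most $k'$ and
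\begin{equation}\label{eq:high}
\E\|h(G)\|_C\le\big(D(1+k'/m)^{-q/2}\big)^{1/2}\le\gamma/32 .
\end{equation}

Let $G'$ be an independent copy of $G$, and put $A_\theta=G\cos\theta+G'\sin\theta$. Each $A_\theta$ has the law of $G$. Put $g(\theta)=\bar s(A_\theta)$. Let $V$ be the de la Vall\'ee Poussin kernel, that is, twice the Fej\'er kernel of order $2k'$ minus that of order $k'$. It has degree below $2k'$ and $L^1$ norm at most $3$, and convolution with $V$ fixes trigonometric polynomials of degree at most $k'$.

Bernstein's inequality states that a trigonometric polynomial of degree $N$ bounded by $1$ has derivative bounded by $N$. Applying it to linear functionals of $V*g$ gives, for $\theta>0$,
\[
\|(V*g)(\theta)-(V*g)(0)\|_C\le6k'\theta .
\]
The function $\theta\mapsto p(A_\theta)$ is fixed by convolution with $V$. So $g-V*g$ involves only $h$, and \eqref{eq:high} gives $\E\|(g-V*g)(\theta)\|_C\le4\gamma/32$ for every $\theta$. Choose $\theta=\gamma/(24k')$, $A=A_0$ and $A'=A_\theta$. Then
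\[
\E\|\bar s(A)-\bar s(A')\|_C\le\gamma/4+2\cdot\gamma/8=\gamma/2 .
\]
With probability at least $1/2$, we therefore have $\bar s(A)-\bar s(A')\in\gamma(C-C)$, which provides $w$ and $w'$.

It remains to check the other two conditions. The tail bound $\Pr(\|G\|>2+t)\le e^{-mt^2/2}$ \cite{DS01} shows that the norm condition fails with probability at most $2e^{-9}$.

The difference $A-A'$ has the law of $2\sin(\theta/2)G$, and $|\det(\sqrt m\,G)|$ is a product of independent chi variables $\chi_1,\dots,\chi_m$. We have $\E\chi_j^{-1/2}\le2j^{-1/4}$. For $j=1,2$ this follows from the value $2^{-1/4}\Gamma(\frac j2-\frac14)/\Gamma(\frac j2)$, and for $j\ge3$ from $\E\chi_j^{-2}=1/(j-2)$. Hence
\[
\E|\det G|^{-1/2}\le2^m(m^m/m!)^{1/4}\le3^m,\qquad\text{so}\qquad\Pr\big(|\det G|^{1/m}\le1/81\big)\le3^{-m}\le1/9 .
\]
Outside an event of probability $1/9$, we get $|\det(A-A')|^{1/m}\ge\theta/82\ge\gamma/(4000k)$. Since $1/2+2e^{-9}+1/9<1$, all the conditions hold together with positive probability.
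\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Put $q=\lfloor\gamma m\rfloor$. The claim is trivial if $q=0$, so let $1\le q<m$. Put $k=10^{-6}\gamma\sqrt\kappa\,e^{-\Delta/2}$ and $\rho=\gamma/(4000k)$. Then
\begin{equation}\label{eq:gap}
\Lambda\rho^2=(250/36)^2e^\Delta>e^\Delta .
\end{equation}
Suppose, for a contradiction, that $D\le2^{-10}\gamma^2(1+k/m)^{q/2}$.

\emph{Step 1: test data.} For $\|A\|\le5$, define the test data of $A$ to be the matrix $Y_A$ in the Karcher case, and the $m$ vectors $(e_i,Ae_i)$ in the Tyler case. For every such datum $y$ and every projection $P$ of rank $m-q$, we have $f_y(X_{A,P})\le a$ and $\sup_{\Omega_\kappa}f_y\le b$, where
\[
(a,b)=(\gamma\ell^2,\ \ell^2)\ \text{ (Karcher)},\qquad(a,b)=\big(-\tfrac12\log\Lambda+\tfrac12\gamma\ell,\ \ell\big)\ \text{ (Tyler)}.
\]
The Karcher bound is Lemma~\ref{lem:test}(b). The Tyler bound follows from Lemma~\ref{lem:test}(a) and $v^\top X_{A,P}v\le\Lambda^{-1/2}|v|^2$ for $v=(e_i,Ae_i)$.

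\emph{Step 2: a common point.} The set of all test data is compact, and so is the set of all $X_{A,P}$ with $\|PA\|\le5$. The losses are uniformly continuous on the product of the first set with $\Omega_\kappa$. Fix $\eta>0$. Choose Borel roundings $y\mapsto\hat y$ and $X\mapsto\hat X$ of these two sets onto finite subsets, each changing $f_y(X)$ by at most $\eta$, uniformly in the other argument.

Apply Lemma~\ref{lem:rep} to the rounded data. Set $s(P,PA)=u(\hat X_{A,P})$ if $\|PA\|\le5$, and $s(P,PA)=u(\hat X_{0,P})$ otherwise. This function has finite range in $\cN$. Lemma~\ref{lem:collide} gives $A,A'$ of norm at most $5$ with $|\det(A-A')|\ge\rho^m$, and a point
\[
u^*=\frac{\bar s(A)+\gamma w}{1+\gamma}=\frac{\bar s(A')+\gamma w'}{1+\gamma}\in\cN .
\]
Since $\|PA\|\le5$ for all $P$, the point $\bar s(A)$ is a convex combination of the points $u(\hat X_{A,P})$, and likewise for $A'$. Apply Jensen's inequality to the first expression for $u^*$ when $y$ is a test datum of $A$, and to the second when $y$ is a test datum of $A'$. In both cases
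\[
F_{\hat y}(u^*)\le\alpha\,\frac{a+\gamma b}{1+\gamma}+\varepsilon+(2\alpha+1)\eta .
\]
Let $\mu$ be uniform on the test data of $A$ and $A'$. The lower inequality in Definition~\ref{def:model}, applied to the rounding of $\mu$, gives
\begin{equation}\label{eq:up}
\val(\mu)\le\alpha\,\frac{a+\gamma b}{1+\gamma}+\varepsilon+(2\alpha+2)\eta .
\end{equation}

\emph{Step 3: the Karcher case.} We have $\frac1m\sum_i\log(1+\Lambda\sigma_i^2)\ge\log(\Lambda\rho^2)>0$. Lemma~\ref{lem:test}(c) and the Cauchy--Schwarz inequality give $\val(\mu)\ge\frac14\log^2(\Lambda\rho^2)$. Combining this with \eqref{eq:up} and letting $\eta\to0$ yields
\[
\tfrac14\log^2(\Lambda\rho^2)\le2\alpha\gamma\ell^2+\varepsilon=\Delta^2/4,
\]
which contradicts \eqref{eq:gap}.

\emph{Step 4: the Tyler case.} The $n$ test vectors $v_i$ are the columns of $\left(\begin{smallmatrix}I&I\\A&A'\end{smallmatrix}\right)$, whose determinant is $\det(A'-A)$. They satisfy $|v_i|^2\le26$. Hadamard's inequality gives $\prod_iv_i^\top Xv_i\ge\rho^{2m}\det X$ for every SPD matrix $X$. Hence $\val(\mu)\ge\log\rho-\log26$.

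On the other hand, $0\le b-a\le3\ell/2$, so
\[
\frac{a+\gamma b}{1+\gamma}\le a+\gamma(b-a)\le-\tfrac12\log\Lambda+2\gamma\ell .
\]
Letting $\eta\to0$ in \eqref{eq:up} with $\alpha=1$ gives $\log(\Lambda\rho^2)\le4\gamma\ell+2\varepsilon+2\log26<\Delta$. This again contradicts \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Take $\gamma=1/(40\alpha)$. In both cases $\Delta/2\le\ell/4+4$. The base of the power in Theorem~\ref{thm:flat} is then at least $c_\alpha\kappa^{1/4}/n\ge c_\alpha\kappa^{1/20}$ for some $c_\alpha>0$. For large $n$ this exceeds $\kappa^{1/40}$, and the exponent is at least $n/(320\alpha)$. The prefactor depends only on $\alpha$.

(b) Take $\gamma=\ell^{-2}$, so that $\Delta\le10$ in both cases. If $\gamma m<1$, the claim holds trivially for suitable constants. Otherwise the exponent is at least $\gamma m/4$. The inequality $\log(1+x)\ge\frac12\min\{1,x\}$ then gives
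\[
\log D\ge\tfrac\gamma8\min\{m,\ 10^{-6}e^{-5}\gamma\sqrt\kappa\}-\log(2^{10}\ell^4).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Suppose there are vectors $a_y,b(X)\in\R^D$ with $|f_y(X)-\langle a_y,b(X)\rangle|\le\varepsilon/2$ for all $y$ and $X$. Then $\cN=\mathrm{conv}\,b(\Omega_\kappa)$ with $F_y=\langle a_y,\cdot\rangle+\varepsilon/2$ is a model of accuracy $(1,\varepsilon)$, because a linear function has the same infimum on a set and on its convex hull.

We use the following fact \cite[Theorem 8.2]{Tre13}. A function that is analytic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho$ around an interval is approximated on that interval within $2M\varrho^{-N}/(\varrho-1)$ by a polynomial of degree $N$.

For Tyler's problem, take $|v|=1$ and apply this to $\log$ on $[\kappa^{-1/2},\kappa^{1/2}]$, using the ellipse through $\kappa^{-1/2}/2$. For the Karcher problem, write
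\[
f_Y(X)=\tfrac1n\tr\,\varphi(X^{-1}Y+Y^{-1}X),\qquad\varphi(z+1/z)=\log^2z .
\]
The function $\varphi$ is analytic off $(-\infty,-2]$, and we approximate it on $[2,\kappa+1]$ using the ellipse through $0$. In both cases $\varrho-1=\Omega(\kappa^{-1/2})$ and $M=O(\ell^2)$, so degree $N=O(\sqrt\kappa\log(\kappa/\varepsilon))$ gives error $\varepsilon/2$. Let $b(X)$ list $\log\det X$ and all monomials of degree at most $N$ in the entries of $X$ and $X^{-1}$. Then $\log D=O(N\log n)$.

Finally, the Tyler loss is $2\kappa$-Lipschitz in the unit vector $v$. Let $b(X)$ list the values $f_v(X)$ over an $\varepsilon/(4\kappa)$-net of the sphere, and let $a_v$ select the coordinate of a nearest net point. Then $D\le(12\kappa/\varepsilon)^n$.
\end{proof}

\end{document}
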